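# Tensor Sparsification in the Best Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much tensor sparsification can gain if the orthonormal basis of every mode may be chosen after seeing the tensor. Fix the order $k$, let the stable rank be at most $r\ge2$, let the relative spectral norm error $\varepsilon$ be below a constant depending on $k$, and put $R=r/\varepsilon^2$. We show that the number of nonzero entries needed, in the worst case over tensors of all dimensions, has exact order $R$ for $k=2$, $R^2$ for $k=3$, and $R^{(k+1)/2}/\sqrt{\log R}$ for $k\ge4$. The bases given by the higher order singular value decomposition (HOSVD) attain this order for $k\le3$ and miss it by a factor of order $\sqrt{\log R}$ for $k\ge4$. For $d\times\cdots\times d$ tensors with $k\ge3$ and $d\le R\le d^{k-1}$, no choice of bases lowers the worst-case rate $dR+\sqrt{d^kR}$ of Xia and Yuan by more than a factor $O(\log d)$.

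## 1 Introduction

Data in imaging, signal processing and network analysis often come as multiway arrays that are too large to keep in full (see, e.g., Kolda and Bader, 2009). One remedy is to replace the array by one that has few nonzero entries and is close to it in spectral norm.

For matrices this approach was developed by Arora et al. (2006), Achlioptas and McSherry (2007) and Braverman et al. (2021), among others. Nguyen et al. (2015) and Bhojanapalli and Sanghavi (2015) carried it over to tensors. Our starting point is the work of Xia and Yuan (2017). Let $A$ be a $d\times\cdots\times d$ tensor of order $k$ with stable rank $\mathrm{sr}(A)=\|A\|_{\rm F}^2/\|A\|^2\le r$. They construct $B$ with $\|A-B\|\le\varepsilon\|A\|$ whose number of nonzero entries is
$$
\mathrm{nnz}(B)=\tilde O\big(dR+\sqrt{d^kR}\big),\qquad R=r/\varepsilon^2,\tag{1}
$$
where $\tilde O$ hides logarithms. The logarithms in the underlying concentration bounds have since been sharpened or removed by Lucca and Pesenti (2026), Zhou and Zhu (2026), Lin and Lu (2026) and Dai and Wang (2026).

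These results keep the coordinates in which the tensor is given. Spectral norm and stable rank do not depend on the orthonormal bases of the modes, but sparsity does. The constant tensor, the obvious hard instance for (1), has a single nonzero entry in suitable bases. For a matrix, the singular value decomposition reduces the count from $dR$ to $R$. Xia and Yuan use sparsification to approximate the HOSVD. We reverse the two steps, and ask how far (1) can be improved by first passing to the HOSVD bases, or to any other orthonormal bases.

For fixed $k$, $r\ge2$ and sufficiently small $\varepsilon$, we show that the worst-case count over all dimensions has order
$$
R\quad(k=2),\qquad R^2\quad(k=3),\qquad \frac{R^{(k+1)/2}}{\sqrt{\log R}}\quad(k\ge4).\tag{2}
$$
For $k\ge3$ and each dimension $d$ with $R\le d^{k-1}$, the best bases replace $d$ by $\min\{d,R\}$ in (1), and gain only logarithmic factors beyond that. The HOSVD bases have worst-case order $R^{(k+1)/2}$ for every $k\ge3$. They are therefore optimal for $k=3$ and suboptimal for $k\ge4$.

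A tensor with $n$ nonzero entries in some orthonormal bases is a strongly orthogonal sum of $n$ rank-one terms in the sense of Kolda (2001). Without orthogonality, $R$ rank-one terms suffice at every order, by greedy deflation (Fernandez de la Vega et al., 2005). So (2) also gives the worst-case cost of strong orthogonality. We know of no earlier lower bound for spectral norm sparsification at order $k\ge3$ that holds in all orthonormal bases and exceeds the order $R$ given by rank.

Section 2 states the optimal rates, and Section 3 describes the constructions. The proofs are in Section 4, with three lemmas deferred to the Appendix.

## 2 Sparsification after a Change of Bases

For $T\in\mathbb R^{d_1\times\cdots\times d_k}$ write $T(x_1,\dots,x_k)=\langle T,x_1\otimes\cdots\otimes x_k\rangle$. The spectral norm $\|T\|$ is the maximum of this form over unit vectors, and $\|T\|_1$ is the sum of the absolute entries. A tuple of matrices $V=(V_1,\dots,V_k)$ acts by
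$$
(V\cdot T)(x_1,\dots,x_k)=T(V_1^\top x_1,\dots,V_k^\top x_k).
$$
If all $Q_j$ are orthogonal, we call $Q\cdot A$ a *core* of $A$. Define
$$
n(A,\delta)=\min\{\mathrm{nnz}(B):\ \|Q\cdot A-B\|\le\delta\text{ for some orthogonal }Q_1,\dots,Q_k\},
$$
$$
N_k(d,r,\varepsilon)=\max\{n(A,\varepsilon\|A\|):\ 0\ne A\in(\mathbb R^d)^{\otimes k},\ \mathrm{sr}(A)\le r\}.
$$
The entries of $B$ are arbitrary reals, and nothing is charged for finding or storing the bases. Throughout, $R=r/\varepsilon^2$. The constants $c,C,\varepsilon_0>0$ and those implicit in $\asymp$ depend only on $k$.

**Theorem 1.** *Let $r\ge2$ and $0<\varepsilon\le\varepsilon_0$. Then*
$$
\sup_d N_k(d,r,\varepsilon)\asymp
\begin{cases}
R,&k=2,\\
R^2,&k=3,\\
R^{(k+1)/2}/\sqrt{\log R},&k\ge4.
\end{cases}
$$
*For $k\ge4$, $N_k(d,r,\varepsilon)$ has this order for every $d\ge R$. The upper bounds also hold for rectangular tensors.*

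The matrix case is classical and is included for comparison. Some condition like $r\ge2$ is needed, because a tensor of stable rank one has rank one. The next result treats each dimension separately.

**Theorem 2.** *Let $k\ge3$, $r\ge2$, $0<\varepsilon\le\varepsilon_0$ and $R\le d^{k-1}$. With $m=\min\{d,R\}$,*
$$
c\left(\frac{mR}{\log m}+\sqrt{\frac{m^kR}{\log m}}\right)\le N_k(d,r,\varepsilon)\le C\big(mR+\sqrt{m^kR}\big).
$$

The condition $R\le d^{k-1}$ only excludes the range in which (1) exceeds the total number of entries. For $d\le R$, Theorem 2 shows that both terms of (1) are necessary up to logarithms, even in the best bases. We do not close the logarithmic gap for individual $d<R$, or for arbitrary $d$ when $k=3$.

The hard instances for large $d$ are built from sums of order $R$ random rank-one terms in dimension of order $R$. They have only $O(R^2)$ parameters, so a direct count of sparse cores cannot give the exponent $(k+1)/2$. We first compress a sparse core further, preserving only its values on vectors with small coordinates. We then show that the compressed core still identifies the instance, without any information about the bases.

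## 3 Sparse Cores via HOSVD

For a set $P$ of modes, let $\mathcal M_P(A)$ be the matricization whose rows are indexed by the modes in $P$, and write $\mathcal M_j=\mathcal M_{\{j\}}$. An *HOSVD core* is a core $Q\cdot A$ in which the rows of each $Q_j$ are left singular vectors of $\mathcal M_j(A)$ (De Lathauwer et al., 2000).

After truncation, an HOSVD core has side $m=O(R)$. For $k=3$ we must sparsify it with $O(m^2)$ entries. At exactly this budget, the sampler of Xia and Yuan loses a factor $\sqrt{\log m/\log\log m}$ in the error, and deleting or downweighting sampled entries does not help (Zhou and Zhu, 2026, Theorem 3.1 and Proposition 2.9). The following scheme deletes colliding entries and then *increases* the weights of the survivors.

**Algorithm 1 (Sparsification without collisions).** The input is a tensor $H$ with all dimensions at most $m$, and a scale $\delta>0$.

1. For each position $\omega$, put $p_\omega=|H_\omega|/\delta+mH_\omega^2/\delta^2$. Let $\gamma=1/(4k)$ and $\Omega=\{\omega:0<p_\omega\le\gamma\}$. Outside $\Omega$, set $B_\omega=H_\omega$.
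2. In each fiber of each mode, list the positions of $\Omega$ by increasing $|H_\omega|$. Cut the list into consecutive *cells*, closing a cell as soon as its $p$-mass reaches $\gamma$. Write $\omega'\sim\omega$ if the two positions are distinct and share a cell.
3. Draw independent $\xi_\omega\sim\mathrm{Bernoulli}(p_\omega)$ for $\omega\in\Omega$, and set
$$
\eta_\omega=\xi_\omega\prod_{\omega'\sim\omega}(1-\xi_{\omega'}),\qquad B_\omega=H_\omega\,\eta_\omega/\mathbb E\eta_\omega .
$$

Mixed $\ell_1$ and $\ell_2$ probabilities appear in Kundu and Drineas (2014). The cells follow the grouping of Shmoys and Tardos (1993), and Step 3 is a simple contention resolution rule (cf. Chekuri et al., 2014).

**Theorem 3.** *For $k\ge2$, with probability at least $1/2$ the output of Algorithm 1 satisfies*
$$
\|B-H\|\le C\delta,\qquad \mathrm{nnz}(B)\le C\big(\|H\|_1/\delta+m\|H\|_{\rm F}^2/\delta^2\big).
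$$

This leads to the exact worst-case performance of the HOSVD bases.

**Theorem 4.** *Let $k\ge3$, $r\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Let $A$ have all dimensions at most $d$ and $\mathrm{sr}(A)\le r$, and put $m=\min\{d,R\}$. Every HOSVD core of $A$ is within $\varepsilon\|A\|$ of a tensor with at most $C(mR+\sqrt{m^kR})\le 2CR^{(k+1)/2}$ nonzero entries.*

*(b) There is a cubic $A$ with $\mathrm{sr}(A)\le r$ whose HOSVD core is unique up to signs and permutations, and such that every tensor within $\varepsilon\|A\|$ of this core has at least $cR^{(k+1)/2}$ nonzero entries.*

For $k\ge4$, a further rotation gives a smaller count.

**Theorem 5.** *Let $k\ge4$, $r\ge2$ and $0<\varepsilon\le\varepsilon_0$. Every tensor $A$ of order $k$ with $\mathrm{sr}(A)\le r$ satisfies*
$$
n(A,\varepsilon\|A\|)\le CR^{(k+1)/2}/\sqrt{\log R}.
$$

The idea is that a random rotation gives the entries Gaussian tails. We keep only those beyond $c\sqrt{\log R}$ standard deviations and rescale them, which lowers the $\ell_1$ norm by a factor of order $\sqrt{\log R}$. This change is large in Frobenius norm, and the main work is to show that it is small in spectral norm. Theorem 5 is an existence statement, with no claim about running time.

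## 4 Proofs

We use two standard facts about nets. A subset of the unit ball of an $n$-dimensional normed space has a $\rho$-net of size at most $(1+2/\rho)^n$. Also, $\|T\|$ is at most twice the maximum of $T(x_1,\dots,x_k)$ over $1/(2k)$-nets of the unit balls or spheres.

We write $A_0\oplus\lambda$ for the block diagonal tensor with blocks $A_0$ and a scalar $\lambda>0$, padded with zeros as needed. By Cauchy–Schwarz its norm is $\max\{\|A_0\|,\lambda\}$.

### 4.1 Proof of Theorem 1

For $k=2$, fewer than $R$ singular values exceed $\varepsilon\|A\|$, which gives the upper bound. The diagonal matrix with one entry $1$ and $\lfloor R/8\rfloor$ entries $2\varepsilon$ has stable rank at most $r$. Every matrix within $\varepsilon$ of it has rank above $R/8$.

For $k\ge4$, combine Theorems 2 and 5. For $k=3$, the upper bound is Theorem 4(a). It remains to prove the lower bound $cR^2$.

Let $\theta=1/8$, let $\ell$ be a large absolute constant, and put $d=\lfloor\theta^2R/(8\ell)\rfloor$. For small $\varepsilon_0$ we have $d>\ell$. Consider all $d\times d\times\ell$ tensors $A_0$ with entries $\pm d^{-1/2}$. By Hoeffding's inequality and a net, at least half of them have $\|A_0\|\le K$, where $K\ge1$ is absolute and does not depend on $\ell$.

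Pad such an $A_0$ to a cube, and put $A=A_0+\lambda e_d^{\otimes3}$ with $\lambda=\theta/(2\varepsilon)\ge K$. Then $\lambda\le\|A\|\le2\lambda$. Hence $\varepsilon\|A\|\le\theta$ and $\mathrm{sr}(A)\le1+d\ell/\lambda^2\le r$.

Let $n=N_3(d,r,\varepsilon)$, and take $Q,B$ with $\|Q\cdot A-B\|\le\theta$ and $\mathrm{nnz}(B)\le n$. Contract the third mode with $Q_3e_l$. For the slices $A_l$ of $A_0$ this gives
$$
\|Q_1A_lQ_2^\top-B_l\|\le\theta,\qquad l=1,\dots,\ell,
$$
where the $B_l$ are supported on a common set of at most $n$ positions and $\|B_l\|_{\rm F}\le(K+1)\sqrt d$.

Record this set, orthogonal net approximations of $Q_1,Q_2$ to operator norm accuracy $\theta/K$, and net approximations of the $B_l$ to Frobenius accuracy $\theta\sqrt d$. There are at most $\exp(Cd^2+Cn\ell)$ records, with $C$ independent of $\ell$.

A record determines each $A_l$ to Frobenius accuracy $4\theta\sqrt d$. Two tensors with the same record therefore differ in at most $16\theta^2\ell d^2=\ell d^2/4$ signs. By Hoeffding's inequality, one record serves at most a fraction $e^{-\ell d^2/8}$ of all sign patterns. Thus
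$$
Cd^2+Cn\ell\ge\ell d^2/8-\log2 .
$$
For large $\ell$ this gives $n\ge cd^2\asymp R^2$. ∎

### 4.2 Proof of Theorem 2

The upper bound is Theorem 4(a). The lower bound uses two lemmas, both proved in the Appendix.

Let $t$ be a multiple of $3$. A *configuration* $u$ consists of unit vectors $u_a^j\in\mathbb R^q$ for $a\in[t]$, $j\in[k]$. Its tensor is $A_u=\sum_a u_a^1\otimes\cdots\otimes u_a^k$. Divide $[t]$ into consecutive triples, and let $\mathcal P$ be the set of $3t$ ordered pairs $(a,b)$ from a common triple, with $a=b$ allowed. Write $u_{ab}=(u_a^1,u_b^2,\dots,u_b^k)$.

**Lemma 1.** *For $k\ge3$ there is $K=K(k)\ge1$ with the following property. For each $\zeta\in(0,1)$ there are $C_0,F$, depending on $k$ and $\zeta$, such that whenever $q\ge C_0$ and $C_0q\le t\le q^{k-1}$, there is a list of at least $\exp(qt/C_0)$ configurations, each satisfying:*

1. *$\|A_u\|\le K$ and $\|A_u\|_{\rm F}^2\le2t$.*
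2. *$\sum_{\mathcal P}|A_u(u_{ab})-\mathbf 1_{a=b}|\le\zeta t$.*
3. *$\sum_a(\sqrt q\,|\langle u_a^j,f\rangle|-F)_+^2\le\zeta^2t$ for all $j$ and all unit vectors $f$.*
4. *$\sum_{\mathcal P}|(T\cdot A_{u'})(u_{ab})|\le\zeta t$ for every earlier $u'$ in the list and all $q\times q$ matrices $T_1,\dots,T_k$ of norm at most one.*

Let $\|T\|_{(\alpha)}$ be the supremum of $|T(x_1,\dots,x_k)|$ over vectors with $\|x_j\|_2\le1$ and $\|x_j\|_\infty\le\alpha$. This is a variant of the incoherent norm of Yuan and Zhang (2017). The next lemma is an instance of Maurey's empirical method (Pisier, 1981).

**Lemma 2.** *For every tensor $B$ and integer $s\ge1$ there is $\tilde B$ with $\mathrm{nnz}(\tilde B)\le s$, $\|\tilde B\|_1\le\|B\|_1$ and*
$$
\|B-\tilde B\|_{(\alpha)}\le C\alpha^{k-1}\|B\|_1/\sqrt s .
$$

**The instances.** Fix $\zeta=1/(61+18kK)$, and put
$$
t_0=\zeta^2R/4,\qquad q=\min\{d-1,\lfloor t_0/(2C_0)\rfloor\},\qquad t=3\lfloor\min\{t_0,q^{k-1}\}/3\rfloor .
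$$
Since $d^{k-1}\ge R\ge\varepsilon_0^{-2}$, we may take $q$ to be as large as needed. Then $q\asymp m$, $t\asymp R$, and Lemma 1 applies.

Let $\lambda=\max\{K,\sqrt{4t/r}\}$. Each $A=A_u\oplus\lambda\in(\mathbb R^d)^{\otimes k}$ has $\|A\|=\lambda$, $\mathrm{sr}(A)\le1+r/2\le r$ and $\varepsilon\|A\|\le\zeta$. For constants $0<c_2\le c_1\le1$ chosen below, set
$$
s=\Big\lceil\frac{c_1qt}{\log q}\Big\rceil,\qquad n_0=c_2\max\Big\{\frac{qt}{\log q},\sqrt{\frac{q^kt}{\log q}}\Big\},\qquad\alpha=\frac F{\sqrt q}.
$$

Suppose that $N_k(d,r,\varepsilon)\le n_0$. For each $u$ in the list there are then $d\times q$ matrices $V_j$ with orthonormal columns, a rank-one tensor $S$ of norm $\lambda$, and a tensor $B$ such that
$$
\|V\cdot A_u+S-B\|\le\zeta,\qquad\mathrm{nnz}(B)\le n_0.\tag{3}
$$

**Compressing the cores.** Every entry of $B-S$ is at most $K+1$ in absolute value, and $\lambda^2\le n_0$ for large $q$. Summing over the support of $B$,
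$$
\|B\|_1\le(K+1)n_0+\lambda\sqrt{n_0}\le(K+2)n_0 .
$$
If the first term attains the maximum defining $n_0$, take $\tilde B=B$, which has at most $s$ nonzero entries. Otherwise take $\tilde B$ from Lemma 2. Its error is at most $Cc_2/\sqrt{c_1}$, which is below $\zeta$ if $c_2$ is small given $c_1$.

Round the entries of $\tilde B$ toward zero to multiples of $\zeta/s$. Now $\|B-\tilde B\|_{(\alpha)}\le2\zeta$. Permute the coordinates of each mode so that $\tilde B$ is supported in $[s]^k$, and apply the same permutations to $V$, $S$ and $B$. This preserves (3).

At most $q^{Cs}$ tensors $\tilde B$ can arise, where $C$ does not depend on $c_1$, $c_2$ or $d$. For small $c_1$, this is less than the length of the list. Hence some $u$ and an earlier $u'$ have the same $\tilde B$. Mark the objects belonging to $u'$ with primes, and put $\Delta=V\cdot A_u-V'\cdot A_{u'}$. Then
$$
\|\Delta\|\le2K,\qquad\|\Delta-(S'-S)\|_{(\alpha)}\le6\zeta.\tag{4}
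$$

**Completing the proof.** Obtain $x_a^j$ from $V_ju_a^j$ by clipping each coordinate to $[-\alpha,\alpha]$. The rows $f_i$ of $V_j$ satisfy $\|f_i\|\le1$ and $\sum_i\|f_i\|^2=q$. By property 3,
$$
\sum_a\|x_a^j-V_ju_a^j\|^2\le\sum_{i:f_i\ne0}\|f_i\|^2\sum_a\big(|\langle u_a^j,f_i/\|f_i\|\rangle|-\alpha\big)_+^2\le\zeta^2t .
$$
In particular $\sum_a\|x_a^j-V_ju_a^j\|\le\zeta t$.

At the unclipped vectors, $\Delta$ takes the value $A_u(u_{ab})-(T\cdot A_{u'})(u_{ab})$, where $T_j=V_j^\top V_j'$. Define $x_{ab}$ in the same way as $u_{ab}$. Properties 2 and 4, the clipping estimate and (4) give
$$
\sum_{\mathcal P}\big|(S'-S)(x_{ab})-\mathbf 1_{a=b}\big|\le(2+6kK+18)\zeta t<t/3 .
$$
So for one of the $t/3$ triples, the $3\times3$ matrix $[(S'-S)(x_{ab})]$ is at distance less than one from the identity, and is invertible. But $S$ and $S'$ each contribute a matrix of rank at most one. This contradiction proves $N_k(d,r,\varepsilon)>n_0$. ∎

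### 4.3 Proof of Theorem 3

By scaling, take $\delta=1$. At most $\gamma^{-1}\sum p_\omega$ nonzero entries are copied in Step 1. By Markov's inequality, at most $4\sum p_\omega$ are sampled, with probability at least $3/4$. This bounds $\mathrm{nnz}(B)$. To bound the error, we may assume that $H$ is supported on $\Omega\subset[m]^k$.

Each cell has mass at most $2\gamma$, so $\sum_{\omega'\sim\omega}p_{\omega'}\le1/2$ and $p_\omega/2\le\mathbb E\eta_\omega\le p_\omega$. Put $v_\omega=H_\omega/p_\omega$ and $b_\omega=H_\omega/\mathbb E\eta_\omega$. Then
$$
|v_\omega|\le1,\qquad p_\omega v_\omega^2\le1/m,\qquad|b_\omega|\le2|v_\omega| .
$$
Along the list of a fiber, $|v_\omega|$ is nonincreasing. In any cell but the first, $v_\omega^2$ is therefore at most $\gamma^{-1}$ times the sum of $pv^2$ over the preceding cell. Each cell has at most one survivor. Hence
$$
\text{every fiber of $B$ has squared norm at most }4(1+\gamma^{-1})\le20k.\tag{5}
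$$

The survivors are dependent, but they obey a Bernstein inequality, proved in the Appendix.

**Lemma 3.** *If $|t_\omega|\le\tau$ and $\sum p_\omega t_\omega^2\le\sigma^2$, then for all $h>0$,*
$$
\mathbb P\Big(\sum t_\omega(\eta_\omega-\mathbb E\eta_\omega)>C(\sigma\sqrt h+\tau h)\Big)\le e^{-h}.
$$

We now split terms into light and heavy ones, following Kahn and Szemerédi (Friedman et al., 1989). For tensor versions of this method, see Lucca and Pesenti (2026), Zhou and Zhu (2026) and Lin and Lu (2026).

**Decomposing the test tensors.** The points of $(2k\sqrt m)^{-1}\mathbb Z^m$ in the unit ball form a $1/(2k)$-net. Take $x_1,\dots,x_k$ from this net. Rank the coordinates of each by decreasing absolute value, breaking ties by index.

For each power of two $s\le m$, let $I_{j,s}$ be the coordinates of $x_j$ with rank in $[s,2s)$, and put $\beta_{j,s}=\sqrt s\max_{I_{j,s}}|x_j|$. Comparing with the ranks in $(s/2,s]$ gives $\sum_s\beta_{j,s}^2\le2$.

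Assign $\omega=(i_1,\dots,i_k)$ to class $(j,s)$ if $j$ is the first mode in which the rank of $i_j$ is largest, and $i_j\in I_{j,s}$. Write the restriction of $x_1\otimes\cdots\otimes x_k$ to this class as $\beta_{j,s}Y^{j,s}$, with $Y^{j,s}=0$ if $\beta_{j,s}=0$. Then
$$
|Y^{j,s}_\omega|\le s^{-1/2}\,\mathbf 1\{i_j\in I_{j,s}\}\prod_{l\ne j}|x_l(i_l)|,\qquad\|Y^{j,s}\|_{\rm F}\le1.\tag{6}
$$

The tensor $Y^{j,s}$ depends only on the $s'=\min\{2s,m\}$ largest coordinates of each $x_l$. By volume comparison, at most $\binom m{s'}(C\sqrt{m/s'})^{s'}$ net points have at most $s'$ nonzero coordinates. So for a given $s$, at most $\exp(Cs\ell_s)$ tensors $Y^{j,s}$ occur, where $\ell_s=\log(em/s)$.

**Upper bound of $\langle B-H,Y\rangle$.** Fix one such $Y$ and put $t_\omega=b_\omega Y_\omega$, so that $\sum p_\omega t_\omega^2\le4/m$. Call $\omega$ *heavy* if $|t_\omega|>\tau_s=e^{\ell_s/4}/\sqrt{ms}$, and *light* otherwise. Let $K\ge4e$ be a constant.

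The heavy positions have $p$-mass at most $4/(m\tau_s^2)=4se^{-\ell_s/2}$. By the Chernoff bound, at most $Ks$ of them are sampled, except with probability $e^{-Ks\ell_s/2}$. Their contribution to $\langle H,Y\rangle$ is at most $4/(m\tau_s)\le4\sqrt{s/m}$ in absolute value.

By Lemma 3 with $h=Ks\ell_s/2$, the light positions contribute at most $CK\ell_se^{-\ell_s/4}$ to $\langle B-H,Y\rangle$, except with the same probability.

Fix $K$ large enough that all these estimates hold for all $s$ and $Y$, with probability at least $3/4$. Apply Cauchy–Schwarz and (6) to the sampled heavy positions. We obtain
$$
\langle B-H,Y^{j,s}\rangle\le C\ell_se^{-\ell_s/4}+\sqrt K\,z_{j,s},\qquad z_{j,s}^2=\sum_{\omega:\,i_j\in I_{j,s}}B_\omega^2\prod_{l\ne j}x_l(i_l)^2 .
$$

**Completing the proof.** By (5), $\sum_sz_{j,s}^2\le20k$, so $\sum_s\beta_{j,s}z_{j,s}\le\sqrt{40k}$. The sum of $\ell_se^{-\ell_s/4}$ over dyadic $s\le m$ is bounded. Multiplying by $\beta_{j,s}$ and summing over $j$ and $s$ gives $\|B-H\|\le C$. ∎

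### 4.4 Proof of Theorem 4

**Part (a).** Normalize $\|A\|_{\rm F}=1$, so that $\varepsilon\|A\|\ge R^{-1/2}$. In an HOSVD core, the rows of each $\mathcal M_j$ are orthogonal, and their norms are the singular values.

*Truncation at level $\rho$* deletes, in every mode, the indices with singular value at most $\rho$. The part deleted in mode $j$ has a matricization of norm at most $\rho$. The total error is therefore at most $k\rho$, and at most $\rho^{-2}$ indices remain in each mode.

Take $\rho=R^{-1/2}/(2k)$. The truncated core $H$ has dimensions at most $4k^2m$, with $\|H\|_{\rm F}\le1$ and $\|H\|_1\le Cm^{k/2}$. Apply Theorem 3 with $\delta=cR^{-1/2}$.

**Part (b).** Let $q=4^s$ be the largest power of four not exceeding $R/16$. Index coordinates by $\mathbb F_2^s\times\mathbb F_2^s$, and define
$$
\chi(x,y)=(-1)^{x\cdot y},\qquad h_a(i)=q^{-1/2}(-1)^{a\cdot i},\qquad A_0=\sum_a\chi(a)h_a^{\otimes k}.
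$$
The $h_a$ are orthonormal. Thus $\|A_0\|=1$, $\|A_0\|_{\rm F}^2=q$ and $\mathcal M_j(A_0)\mathcal M_j(A_0)^\top=I$. Summing over $a$ gives
$$
A_0(i_1,\dots,i_k)=q^{-(k-1)/2}\chi(i_1+\cdots+i_k).
$$
If $\|B_0-A_0\|\le2/3$, then testing on each $h_a^{\otimes k}$ gives $\langle A_0,B_0\rangle\ge q/3$. The entries of $B_0$ are at most $2$ in absolute value, so
$$
\mathrm{nnz}(B_0)\ge q^{(k+1)/2}/6.\tag{7}
$$

To make the HOSVD unique, choose $f\in\mathbb R^q$ with distinct entries summing to zero. Let $A_\rho$ be $A_0$ multiplied in every mode by $\mathrm{diag}(1+\rho f)^{1/2}$. Since $k\ge3$, translation invariance shows that every slice in a mode other than $j$ contributes $I/q$ to the mode-$j$ Gram matrix of $A_0$. Therefore
$$
\mathcal M_j(A_\rho)\mathcal M_j(A_\rho)^\top=I+\rho\,\mathrm{diag}(f)+O(\rho^2).
$$
For small $\rho>0$ the eigenvalues are simple, and the eigenvectors tend to coordinate vectors as $\rho\to0$.

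Take $A=A_\rho\oplus(2\varepsilon)^{-1}$ with $\rho$ small. Then $\mathrm{sr}(A)\le r$ and $\varepsilon\|A\|=1/2$. Up to signs and permutations, a block of its HOSVD core is within $1/6$ of $A_0$. Now (7) applies. ∎

### 4.5 Proof of Theorem 5

The theorem follows from the next lemma.

**Lemma 4.** *Let $k\ge4$ and let $R$ be sufficiently large. Suppose that $A\in\mathbb R^{m_1\times\cdots\times m_k}$ satisfies $R^{0.99}\le m_j\le R$, $\|A\|_{\rm F}\le1$ and $\|\mathcal M_j(A)\|^2\le R^{-0.99}$ for all $j$. Then there are orthogonal $Q_j$ and a tensor $H$ with*
$$
\|Q\cdot A-H\|\le CR^{-1/2},\qquad\|H\|_1\le C\sqrt{R^k/\log R},\qquad\|H\|_{\rm F}\le CR^{0.01}.\tag{8}
$$

To deduce the theorem, normalize $\|A\|_{\rm F}=1$. It suffices to reach error $CR^{-1/2}$ for all large $R$, since $R$ can then be replaced by a constant multiple.

Truncate an HOSVD core at level $R^{-1/2}$. Call a remaining index *leading* if its squared singular value exceeds $R^{-0.99}$. We rotate only the nonleading indices. At most $kR^{k-0.01}$ positions involve a leading index. Whatever the rotation, their entries have $\ell_1$ norm at most $\sqrt{kR^{k-0.01}}$ and Frobenius norm at most one.

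The remaining block obeys the same bounds if one of its dimensions is below $R^{0.99}$. Otherwise Lemma 4 applies to it. In both cases (8) holds for the whole truncated core. Theorem 3 with $\delta=R^{-1/2}$ then uses at most
$$
C\big(R^{(k+1)/2}/\sqrt{\log R}+R^{2.02}\big)
$$
entries. The first term dominates because $k\ge4$.

**Proof of Lemma 4.** We use three known inequalities.

- A polynomial $f$ of degree at most $2k$ in Gaussian variables satisfies $\|f\|_{L_p}\le p^k\|f\|_{L_2}$ for $p\ge2$ (Janson, 1997, Theorem 5.10).
- If $f_1,\dots,f_n$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, Gaussian concentration gives
$$
\mathbb E\max_if_i^2\le2\max_i\mathbb Ef_i^2+C\Lambda^2\log(2n).\tag{9}
$$
- If a matrix $X$ has $n$ independent rows $v_i$ with common second moment matrix $\Sigma$, then (Rudelson, 1999; Vershynin, 2012, Theorem 5.48)
$$
\mathbb E\|X\|^2\le2n\|\Sigma\|+C\log(2n)\,\mathbb E\max_i\|v_i\|^2.\tag{10}
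$$

In this proof only, $\lesssim$ hides factors $C\log^CR$. Put
$$
\mu^2=R^{-0.99},\quad\kappa=R^{-0.4},\quad\lambda=R^{-0.04},\quad\Psi=R^{0.01},\quad b=\lfloor R^{0.1}\rfloor,\quad D=m_1\cdots m_k .
$$

**Making all matricizations small.** Let $\emptyset\ne P\subsetneq[k]$ and $M=\mathcal M_P(A)=\sum_i\sigma_iu_iv_i^\top$. To *trim at $(P,\rho)$* is to delete the terms with $\sigma_i>\rho$.

The trimmed matrix is obtained from $M$ by an orthogonal projection on the left, and also by one on the right. Using the side that does not contain mode $j$, we see that no $\|\mathcal M_j(A)\|$ increases.

Let $X$ and $X'$ be unit product vectors on $P$ and on its complement. Then $\|M^\top X\|\le\mu$ and $\|MX'\|\le\mu$, since each involves contracting at least one mode with a unit vector. Hence
$$
\Big|\sum_{\sigma_i>\rho}\sigma_i\langle X,u_i\rangle\langle X',v_i\rangle\Big|\le\rho^{-1}\|M^\top X\|\,\|MX'\|\le\mu^2/\rho .
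$$
So one trim changes $A$ by at most $\mu^2/\rho$ in spectral norm.

Trim at $(\{1,2\},\kappa)$. If some $\|\mathcal M_P(A)\|$ now exceeds $\lambda$, trim at $(P,\lambda)$ and start again. Each restart lowers $\|A\|_{\rm F}^2$ by more than $\lambda^2$. There are thus at most $3\lambda^{-2}$ trims, and the total change is at most $3\lambda^{-2}\mu^2/\kappa=3R^{-0.51}$. We may therefore assume
$$
\|\mathcal M_1(A)\|,\ \|\mathcal M_{\{1,2\}}(A)\|\le\kappa,\qquad\|\mathcal M_P(A)\|\le\lambda\quad(\emptyset\ne P\subsetneq[k]).\tag{11}
$$

**Correlations between fibers.** Let $G_j$ be independent $m_j\times m_j$ standard Gaussian matrices with rows $g^j_i$, and put $T=G\cdot A$. For $c=(i_2,\dots,i_k)$ define
$$
a_c=A(\,\cdot\,,g^2_{i_2},\dots,g^k_{i_k}),\qquad\sigma_c=\|a_c\| .
$$
Then $T(i,c)=\langle g^1_i,a_c\rangle$ and $\mathbb E\sigma_c^2\le1$.

Let $S$ be the set of modes in which $c$ and $c'$ agree. By Wick's formula, $\mathbb E\langle a_c,a_{c'}\rangle^2$ is a sum of $3^{|S|}$ contractions of four copies of $A$. Mode $1$ is paired as $(12)(34)$. The other modes outside $S$ are paired as $(13)(24)$, and each mode in $S$ takes any of the three pairings.

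Group the modes by pairing. Let $P$ be those paired as $(12)(34)$, and put $\Gamma=\mathcal M_P(A)^\top\mathcal M_P(A)$. The contraction equals
$$
\sum A_{pql}A_{pq'l'}A_{p'ql'}A_{p'q'l}=\sum\Gamma_{ql,q'l'}\Gamma_{ql',q'l}\le\|\Gamma\|_{\rm F}^2\le\|\mathcal M_P(A)\|^2 .
$$
Here $1\in P\subset\{1\}\cup S$. Apply (11), the polynomial moment bound with $p=3k\log R$, and a union bound over pairs. We obtain an event $\mathcal E$, depending only on $G_2,\dots,G_k$ and of probability at least $1-R^{-k}$, on which
$$
|\langle a_c,a_{c'}\rangle|\lesssim
\begin{cases}
1&\text{always},\\
\lambda&\text{if }c\ne c',\\
\kappa&\text{if $c,c'$ differ in each of the modes }3,\dots,k.
\end{cases}\tag{12}
$$

**Thresholding.** Let $Z$ be standard normal and $\tau=0.1\sqrt{\log R}$. Define
$$
h(z)=\frac{\mathrm{sgn}(z)(|z|-\tau)_+}{\mathbb P(|Z|>\tau)},\qquad\psi(z)=z-h(z).
$$
For large $R$, both functions are odd and $\Psi$-Lipschitz. Integration by parts gives $\mathbb EZh(Z)=1$, and so $\mathbb E|h(Z)|\le1/\tau$.

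Since $\psi$ is odd and $\mathbb EZ\psi(Z)=0$, its Hermite expansion has no terms of degree below three. For jointly normal standard variables $Z,Z'$ with correlation $\rho$, it follows that
$$
|\mathbb E\psi(Z)\psi(Z')|\le\Psi^2|\rho|^3.\tag{13}
$$

Set $W(i,c)=\sigma_c\psi(T(i,c)/\sigma_c)$ if $\mathcal E$ holds and $\sigma_c\ge1/\tau$, and $W(i,c)=0$ otherwise. Each entry of $T-W$ has expected absolute value at most $\mathbb E\sigma_c/\tau+1/\tau+\mathbb P(\mathcal E^c)^{1/2}$. Also $|T-W|\le\Psi|T|$ entrywise. Thus
$$
\mathbb E\|T-W\|_1\le3D/\tau,\qquad\mathbb E\|T-W\|_{\rm F}\le\Psi\sqrt D.\tag{14}
$$

**Upper bound of $\|W\|$.** Condition on $G_2,\dots,G_k$ in $\mathcal E$. The slices $W(i,\cdot)$ are independent, identically distributed and centered. By (13),
$$
|\mathbb EW(i,c)W(i,c')|\le\Psi^2\tau^4|\langle a_c,a_{c'}\rangle|^3.\tag{15}
$$
Write $c=(j,l)$, where $j\in[m_2]$ and $l$ takes $L=m_3\cdots m_k$ values. Call $l$ and $l'$ *close* if they agree in some mode. Each $l$ is close to at most $kLR^{-0.99}$ values.

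Partition $[m_2]$ into at most $2m_2/b$ sets $J$ of size at most $b$, and let $W_J$ be the corresponding blocks of $W$. For a unit vector $y\in\mathbb R^J$, consider the $m_1\times L$ matrix
$$
X_y(i,l)=\sum_{j\in J}y_jW(i,j,l),
$$
and let $\Sigma$ be the covariance of a row. By (12) and (15), $\Sigma_{ll}\lesssim\Psi^2(1+b\lambda^3)\lesssim\Psi^2$, and the same bound then holds for every entry of $\Sigma$. If $l$ and $l'$ are not close, then $|\Sigma_{ll'}|\lesssim\Psi^2b\kappa^3\le\Psi^2/R$. Bounding the norm by absolute row sums,
$$
\mathrm{tr}\,\Sigma\lesssim\Psi^2L,\qquad\|\Sigma\|\lesssim\Psi^2LR^{-0.99}.
$$

In the same way, (12) shows that the Gram matrix of the vectors $a_{(j,l)}$ with $j\in J$ has norm $\lesssim bL(\kappa+R^{-0.99})\lesssim L/b$. By Cauchy–Schwarz in $j$, row $i$ of $X_y$ is therefore a $\Lambda$-Lipschitz function of $g_i^1$, with $\Lambda^2\lesssim\Psi^2L/b$. Consequently $\|X_y\|$ is $\Lambda$-Lipschitz in $G_1$.

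By (9), the largest squared row norm of $X_y$ has expectation $\lesssim\Psi^2L$. By (10), $\mathbb E\|X_y\|^2\lesssim LR^{0.03}$.

Next, $\|W_J\|\le2\max_y\|X_y\|$, where $y$ runs over a $1/2$-net of at most $5^b$ unit vectors. Another application of (9) gives
$$
\mathbb E\|W_J\|^2\lesssim LR^{0.03}+b\Lambda^2\lesssim LR^{0.03}.
$$
Cauchy–Schwarz in the second mode gives $\|W\|^2\le\sum_J\|W_J\|^2$. Hence
$$
\mathbb E\|W\|^2\lesssim\frac{DR^{0.03}}{bm_1}\lesssim DR^{-1.06}.
$$
Since $W=0$ off $\mathcal E$, for large $R$ we have, unconditionally,
$$
\mathbb E\|W\|\le\sqrt{D/R}.\tag{16}
$$

**Completing the proof of Lemma 4.** We pass from Gaussian to orthogonal matrices as in Marcus and Pisier (1981). In the polar decomposition $G_j=Q_jP_j$, the orthogonal factor $Q_j$ is independent of $P_j$, and $\mathbb EP_j=\gamma_jI$ by rotation invariance. Since $\mathbb E\,\mathrm{tr}P_j^2=m_j^2$ and $\mathbb E\,\mathrm{tr}P_j^4\le3m_j^3$, Hölder's inequality gives $\gamma_j\ge\sqrt{m_j/3}$. Therefore
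$$
\mathbb E[T\mid Q]=\bar\gamma\,Q\cdot A,\qquad\bar\gamma=\prod_j\gamma_j\ge3^{-k/2}\sqrt D .
$$
Put $H=\mathbb E[T-W\mid Q]/\bar\gamma$. By Jensen's inequality, (14) and (16), the three bounds in (8) hold in expectation. By Markov's inequality they hold simultaneously for some $Q$, with the constants multiplied by four. ∎

## A Technical Lemmas

### A.1 Proof of Lemma 1

Draw the $u_a^j$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. For a unit vector $x$, the variable $Z=\sqrt q\langle u_a^j,x\rangle$ satisfies
$$
\mathbb EZ^2=1,\qquad\mathbb Ee^{sZ}\le e^{s^2/2}\ \ (s\in\mathbb R),\qquad\mathbb Ee^{sZ^2}\le(1-2s)^{-1/2}\ \ (0\le s<1/2).
$$

**Property 1.** Fix unit vectors $x_j$, and put $w=\prod_{j\ge3}\langle u_a^j,x_j\rangle\in[-1,1]$. Integrating over $u_a^1$ and then over $u_a^2$,
$$
\mathbb E\exp\Big(\frac q2\prod_j\langle u_a^j,x_j\rangle\Big)\le\mathbb E(1-w^2/4)^{-1/2}\le1+\frac{\mathbb Ew^2}4=1+\frac{q^{2-k}}4 .
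$$
Since $t\le q^{k-1}$, we get $\mathbb E\exp(qA_u(x_1,\dots,x_k)/2)\le e^{q/4}$. A union bound over $(1+4k)^{kq}$ net points gives $\|A_u\|\le K(k)$ with probability at least $1-e^{-q}$. The Frobenius bound follows from property 2, because $\|A_u\|_{\rm F}^2=\sum_aA_u(u_{aa})$.

**Property 2.** Expand
$$
A_u(u_{ab})=\sum_e\langle u_e^1,u_a^1\rangle\prod_{j\ge2}\langle u_e^j,u_b^j\rangle .
$$
Given the vectors indexed by $a$ and $b$, the terms with $e\notin\{a,b\}$ are independent and centered, with total variance at most $tq^{-k}\le1/q$. If $a=b$, the remaining term is $1$. If $a\ne b$, each of the two remaining terms has second moment at most $1/q$. The sum in property 2 thus has expectation at most $9t/\sqrt q$, and Markov's inequality applies.

**Property 3.** Let $\phi(z)=(|z|-F)_+$. For large $F$,
$$
\mathbb Ee^{\phi(Z)^2/4}\le1+e^{-F^2/8}\,\mathbb Ee^{3Z^2/8}\le1+\zeta^2/32 .
$$
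For a fixed $f$, the sum in property 3 therefore exceeds $\zeta^2t/4$ with probability at most $e^{-\zeta^2t/32}$.

The square root of that sum is Lipschitz in $f$, with constant at most the norm of a $t\times q$ random sign matrix. This norm is at most $C\sqrt t$, except with probability $e^{-t}$. A union bound over $j$ and over a $\zeta/(2C)$-net proves property 3 when $t/q$ is large.

For large $C_0$, properties 1–3 hold together with probability above $1/2$.

**Property 4.** Fix $A_{u'}$ with norm at most $K$, and fix the matrices $T_j$. Split $\mathcal P$ into three sets of the form $\{(\pi(b),b):b\in[t]\}$, with $\pi$ a permutation.

Condition on all $u_b^j$ with $j\ge2$. The $t$ terms from one set are then independent, and have the form $\langle u^1_{\pi(b)},z_b\rangle$ with $\|z_b\|\le K$. By Hoeffding's inequality and a union bound over signs, the sum of their absolute values exceeds $\zeta t/6$ with probability at most $2^t\exp(-\zeta^2qt/(72K^2))$.

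Take a $\zeta/(6kK)$-net in operator norm for each $T_j$. There are at most $(1+12kK/\zeta)^{kq^2}$ tuples, and passing to the net changes the sum over $\mathcal P$ by at most $\zeta t/2$. For large $C_0$, property 4 thus fails against the given $u'$ with probability at most $p_*=\exp(-\zeta^2qt/(100K^2))$.

Any valid list with fewer than $1/(2p_*)$ members can therefore be extended by a random configuration. Enlarging $C_0$ if necessary gives the stated length. ∎

### A.2 Proof of Lemma 2

Assume $B\ne0$. Draw positions $\omega_1,\dots,\omega_s$ independently with probabilities $|B_\omega|/\|B\|_1$, and put
$$
\tilde B=\frac{\|B\|_1}s\sum_{i=1}^s\mathrm{sgn}(B_{\omega_i})\,e_{\omega_i},
$$
where $e_\omega$ is the coordinate tensor at $\omega$. Then $\mathbb E\tilde B=B$, and $\tilde B$ has the required sparsity and $\ell_1$ norm.

Write $\omega_{ij}$ for the $j$th index of $\omega_i$, and let $g_i,g_{ij}$ be independent standard normals. Gaussian symmetrization gives
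$$
\mathbb E\|B-\tilde B\|_{(\alpha)}\le\frac{\sqrt{2\pi}\,\|B\|_1}s\ \mathbb E\sup_x\sum_ig_i\prod_jx_j(\omega_{ij}).
$$
For numbers $y_j,z_j\in[-\alpha,\alpha]$ we have $(\prod y_j-\prod z_j)^2\le k\alpha^{2k-2}\sum_j(y_j-z_j)^2$. By the Sudakov–Fernique comparison inequality, the expected supremum is at most
$$
\sqrt k\,\alpha^{k-1}\sum_j\mathbb E\Big\|\sum_ig_{ij}e_{\omega_{ij}}\Big\|_2\le k^{3/2}\alpha^{k-1}\sqrt s .
$$
Some realization of $\tilde B$ has error at most the mean. ∎

### A.3 Proof of Lemma 3

Let $X=\sum t_\omega\eta_\omega$, and let $X^\omega$ be its value after resampling $\xi_\omega$. Put $U=\sum_\omega\mathbb E[(X-X^\omega)^2\mid\xi]$. The exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2, with $\theta=1/(2\lambda)$) gives
$$
\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\log\mathbb Ee^{2\lambda^2U},\qquad\lambda>0 .
$$

Let $S_\omega$ be the set of $\omega'\ne\omega$ for which $\eta_{\omega'}$ changes when $\xi_\omega$ is flipped. Such an $\omega'$ is a sampled neighbor of $\omega$, and none of its other neighbors is sampled. Hence $S_\omega$ has at most one element in each of the $k$ cells containing $\omega$. The squared change in $X$ is therefore at most
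$$
(k+1)\Big(t_\omega^2+\sum_{\omega'\in S_\omega}t_{\omega'}^2\Big).
$$

Resampling flips an unsampled $\omega$ with probability $p_\omega$. A given sampled $\omega'$ lies in $S_\omega$ for at most one sampled $\omega$, and its unsampled neighbors have total mass at most $1/2$. It follows that
$$
U\le(k+1)\sum_\omega(p_\omega+3\xi_\omega)t_\omega^2 .
$$
If $6(k+1)\lambda^2\tau^2\le1$, independence of the $\xi_\omega$ gives $\log\mathbb Ee^{2\lambda^2U}\le C\lambda^2\sigma^2$. Apply Markov's inequality with $\lambda=\min\{\sqrt h/\sigma,\ c/\tau\}$. ∎
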